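# NECESSARY AND SUFFICIENT CONDITIONS FOR THE ALMOST EVERYWHERE CONVERGENCE OF KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $m_n$ be the kernel estimate of $m(x)=E(Y\mid X=x)$, $x\in R^d$, with kernel $K$ and bandwidth $h=h_n$. We determine when $m_n(x)\to m(x)$ in probability at almost all $x$, for every distribution with $E|Y|<\infty$. The kernels considered include all continuous $K\ge0$ that are positive at the origin and vanish at infinity, as well as the usual windows. When $h_{n+1}/h_n\to1$, three conditions are together necessary and sufficient. First, the translated dilates of $K$ obey a maximum principle. Second, $V(t)=\int_{\|u\|\le t}K(u)\,du$ is slowly varying. Third, $h\to0$, with $nh^d\to\infty$ if $K$ is integrable and $\liminf nh^dV(1/h)>0$ if it is not. For kernels of bounded support, among others, the same conditions characterize pointwise convergence in $p$th mean. If the maximum principle fails, as it does for some continuous radial kernels of compact support, the estimate is inconsistent almost everywhere for some noiseless binary response.

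*Key words and phrases.* Regression function, kernel estimate, pointwise consistency, maximum principle, differentiation of measures.

## 1. Introduction

Consider an independent sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from the distribution of a pair $(X,Y)$ in $R^d\times R$ with $E|Y|<\infty$, and write $\mu$ for the law of $X$. The *kernel estimate* of $m(x)=E(Y\mid X=x)$ is

$$m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=\frac{K((X_i-x)/h)}{\sum_{j=1}^nK((X_j-x)/h)},\tag{1.1}$$

where $h=h_n>0$ and $0/0=0$. Devroye (1981, Theorem 2.1) proved that

$$E|m_n(x)-m(x)|^p\to0\quad\text{for almost all }x(\mu),\text{ whenever }p\ge1\text{ and }E|Y|^p<\infty,\tag{1.2}$$

provided that $h\to0$, $nh^d\to\infty$ and, for some positive $c_1,c_2,r$,

$$c_1I_{(\|u\|\le r)}\le K(u)\le c_2I_{(\|u\|\le r)}.\tag{1.3}$$

Greblicki, Krzyżak and Pawlak (1984) obtained the weaker conclusion

$$m_n(x)\to m(x)\quad\text{in probability for almost all }x(\mu),\text{ whenever }E|Y|<\infty,\tag{1.4}$$

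for the same bandwidths and a larger class of kernels. These are bounded away from zero near the origin and satisfy

$$c_1H(\|u\|)\le K(u)\le c_2H(\|u\|),\qquad H\text{ bounded and nonincreasing},\tag{1.5}$$

with $t^dH(t)\to0$ as $t\to\infty$. Theirs is the closest published result known to us. For almost sure convergence with unbounded $Y$, see Kozek, Leslie and Schuster (1998). Necessary and sufficient conditions for the nearest neighbor estimate, which we do not treat, were studied by Devroye (1982).

Conditions (1.3) and (1.5) require the same radial profile above and below. This excludes even the product Epanechnikov kernel. For the integrated error, by contrast, the two balls in (1.3) may have different radii (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980). Our purpose is to find exactly what (1.4) requires of $K$ and $h$.

Fix a norm on $R^d$. Let $S(x,s)$ be the closed ball with center $x$ and radius $s$, and let $\lambda$ be Lebesgue measure. Throughout, $K$ is a Borel function such that, for some $c,r>0$,

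$$cI_{(\|u\|\le r)}\le K(u)\le1,\qquad K(u)\to0\ \text{ as }\|u\|\to\infty.\tag{1.6}$$

Put $V(t)=\int_{S(0,t)}K\,d\lambda$. We call $K$ *tame* if it is upper semicontinuous and each set $\{K>t\}$ lies in the closure of its interior. Continuous kernels are tame, and so are indicators of closures of open sets.

A *potential* is a finite sum

$$F(y)=\sum_ja_jK((y-x_j)/b_j),\qquad a_j>0,\quad b_j>0,\tag{1.7}$$

with *centers* $x_j$ and *widths* $b_j$. It is *normalized* if $F(x_j)\le1$ for all $j$. Define

$$\beta=\beta(K)=\sup\{F(y):y\in R^d,\ F\text{ a normalized potential}\}.$$

Finiteness of $\beta$ is a maximum principle: no potential exceeds $\beta$ times its largest value at its own centers.

For a single kernel without dilations such principles are classical (Ugaheri, 1950). Quinn and Verbitsky (2018, Lemma 5.10) derive from one a weak type inequality for quotients of potentials with a quasi-symmetric kernel, and our Lemma 2.1 follows that idea. Unequal widths destroy symmetry, so we replace the equilibrium measure by a standard fact about linear complementarity (see Cottle, Pang and Stone, 1992).

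**LEMMA 1.1.** *Let $A$ be a square matrix with nonnegative entries and positive diagonal, and let $q\ge0$ be a vector. There is a vector $w\ge0$ such that $(Aw)_i\ge q_i$ for all $i$, with equality whenever $w_i>0$.*

PROOF OF LEMMA 1.1. The continuous map with coordinates $A_{ii}^{-1}(q_i-\sum_{j\ne i}A_{ij}w_j)^+$ sends $\prod_i[0,q_i/A_{ii}]$ into itself. By Brouwer's theorem it has a fixed point, which has the stated properties. ∎

REMARK 1.1. For unweighted averages over balls in a metric space, Preiss (1983) characterized the differentiation of all measures by a covering property. Aldaz (2021) identified the best uniform weak type constant with a Besicovitch constant. The number $\beta$ plays the corresponding role for kernels.

Section 2 contains the main theorems and the proofs of sufficiency. Necessity is proved in Section 3. Section 4 decides whether $\beta<\infty$ for several families of kernels, and Section 5 gives consequences for strong consistency and discrimination.

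## 2. Pointwise consistency

**THEOREM 2.1.** *Let $K$ be tame and let $h_{n+1}/h_n\to1$. Then (1.4) holds if and only if the following three conditions are satisfied:*

$$\beta(K)<\infty;\tag{2.1}$$

$$V(2t)/V(t)\to1\quad\text{as }t\to\infty;\tag{2.2}$$

$$h\to0\quad\text{and}\quad\begin{cases}nh^d\to\infty&\text{if }\int K\,d\lambda<\infty,\\[2pt] \liminf_n nh^dV(1/h)>0&\text{if }\int K\,d\lambda=\infty.\end{cases}\tag{2.3}$$

*The conditions remain necessary if (1.4) is required only for bounded $X$ and $\{0,1\}$-valued $Y$. For sufficiency no assumption on $h_{n+1}/h_n$ is needed, and tameness may be replaced by*

$$t^d\sup_{\|u\|\ge t}K(u)=o(V(t))\quad\text{as }t\to\infty.\tag{2.4}$$

**THEOREM 2.2.** *Let $K$ be tame or satisfy (2.4), and assume (2.1)–(2.3). Then (1.2) holds in each of the following cases:*

(a) *$K$ has bounded support;*

(b) *$K$ satisfies (1.5);*

(c) *$nh^dV(1/h)/\log n\to\infty$.*

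*Thus in these cases, when $K$ is tame and $h_{n+1}/h_n\to1$, conditions (2.1)–(2.3) are necessary and sufficient for (1.2).*

REMARK 2.1. Under (1.5), condition (2.1) always holds (Corollary 4.1). Moreover (2.2) is then equivalent to (2.4), since $V(t)-V(t/2)$ is at least, and $V(2t)-V(t)$ at most, a constant times $t^dH(t)$. The theorems therefore contain both pointwise kernel results quoted above, and strengthen the second from (1.4) to (1.2).

REMARK 2.2. The condition $nh^d\to\infty$ is not always necessary. For $K(u)=(1+\|u\|)^{-d}$, conclusion (1.2) holds with $h^d=1/(n\log n)$. With $h^d=1/(n\log n\log\log n)$, even (1.4) fails.

For a finite measure $\nu$, write

$$K_b\nu(x)=\int K((y-x)/b)\,\nu(dy),\qquad M\nu(x)=\sup_{s>0}s^{-d}\nu(S(x,s)).$$

Note that $K_b\mu>0$ on the support of $\mu$. We shall use the Hardy–Littlewood inequality $\lambda\{M\nu>t\}\le C\nu(R^d)/t$.

**LEMMA 2.1.** *Let $D$ be a Borel set and $\mathcal H$ a countable set of widths. Suppose that $\int F\,d\nu\le\Gamma$ for every normalized potential with centers in $D$ and widths in $\mathcal H$. Then, for every probability measure $\mu$ and $t>0$,*

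$$\mu\{x\in D:K_b\nu(x)>tK_b\mu(x)\text{ for some }b\in\mathcal H\}\le\Gamma/t.$$

PROOF OF LEMMA 2.1. Call this set $D_t$. For $x\in D_t$, let $b(x)$ be the first width, in a fixed enumeration, for which the inequality holds. Draw $Z_1,\dots,Z_N$ independently from $\mu$, and let $\mu_N$ be their empirical measure. With $b_j=b(Z_j)$, set

$$J=\{j:Z_j\in D_t,\ K_{b_j}\nu(Z_j)>tK_{b_j}\mu_N(Z_j)\}.$$

If $J$ is nonempty, apply Lemma 1.1 with $A_{ij}=K((Z_i-Z_j)/b_j)$ and $q_i=1$, for $i,j\in J$. After its zero terms are deleted, $F(y)=\sum_{j\in J}w_jK((y-Z_j)/b_j)$ is a normalized potential, and $F(Z_i)\ge1$ for all $i\in J$. Hence

$$\frac{|J|}N\le\int F\,d\mu_N=\sum_{j\in J}w_jK_{b_j}\mu_N(Z_j)\le\frac1t\sum_{j\in J}w_jK_{b_j}\nu(Z_j)=\frac1t\int F\,d\nu\le\frac\Gamma t.$$

Taking expectations gives $P(1\in J)\le\Gamma/t$. By the law of large numbers, applied conditionally on $Z_1$, we have $P(1\in J)\to\mu(D_t)$ as $N\to\infty$. ∎

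Under (2.1) it follows that

$$\mu\{x:\sup_nK_{h_n}\nu(x)/K_{h_n}\mu(x)>t\}\le\beta\,\nu(R^d)/t.\tag{2.5}$$

In particular the supremum is finite almost everywhere. Let $\lambda_k$ be the restriction of $\lambda$ to $S(0,k)$. Since $K_h\lambda_k(x)\ge h^dV(1/h)$ for $\|x\|\le k-1$, the choice $\nu=\lambda_k$ gives

$$\inf_n\frac{K_h\mu(x)}{h^dV(1/h)}>0\quad\text{for almost all }x(\mu).\tag{2.6}$$

The next lemma lets us perturb potentials. For $\rho>0$, denote by $K^+(u)$ and $K^-(u)$ the supremum and infimum of $K$ on $S(u,\rho)$.

**LEMMA 2.2.** *Let $K$ be tame and $B<\beta\le\infty$. There exist $\rho>0$ and a potential with distinct nonzero centers such that*

$$\max_i\sum_ja_jK^+((x_i-x_j)/b_j)\le1,\qquad\sum_ja_jK^-(-x_j/b_j)>B.\tag{2.7}$$

*This potential is normalized and exceeds $B$ in a neighborhood of $0$.*

PROOF OF LEMMA 2.2. Translating a suitable potential and reducing its coefficients slightly, we obtain $F(0)>B$ and $\max_iF(x_i)<1$. By upper semicontinuity, the second inequality survives small displacements of the centers.

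Choose $t_j<K(-x_j/b_j)$ with $\sum a_jt_j>B$. By tameness, arbitrarily small displacements put each $-x_j/b_j$ in the interior of $\{K>t_j\}$. They can also make the centers distinct and nonzero. For small $\rho$ we then have $K^-(-x_j/b_j)\ge t_j$. Finally, $K^+\downarrow K$ pointwise as $\rho\downarrow0$, which gives the first inequality in (2.7). ∎

Condition (2.2) controls the tail of $K$ only on average, while $\mu$ may be concentrated where the tail is large. The maximum principle makes up the difference.

**LEMMA 2.3.** *Let $K$ be tame and satisfy (2.1) and (2.2). Fix $0<\delta<R$. Let $\gamma(\eta)$ be the supremum of $F(0)$ over normalized potentials with $\delta\le\|x_j\|\le R$ and $b_j\le\eta$ for all $j$. Then $\gamma(\eta)\to0$ as $\eta\to0$.*

PROOF OF LEMMA 2.3. Each such $F$ is bounded by $\beta$. Integrating over $S(0,R+1)$ gives

$$\sum_ja_jb_j^dV(1/b_j)\le\beta\lambda(S(0,R+1)).$$

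By (2.2) and the monotonicity of $V$, we have $V(2R/b)-V(\delta/(2b))=o(V(1/b))$ as $b\to0$. Therefore

$$\int_{S(0,\delta/2)}F\,d\lambda\le\sum_ja_jb_j^d\{V(2R/b_j)-V(\delta/(2b_j))\}\to0\tag{2.8}$$

as $\eta\to0$, uniformly over these potentials.

Suppose that $\gamma(\eta)>\epsilon>0$ for all $\eta$, and put $\tau=\epsilon/(2\beta)$. Lemma 2.2 provides a normalized potential $G$ that exceeds $\beta-\epsilon/2$ near $0$. Replacing $G(y)$ by $G(y/s)$ with $s$ small, we may assume that its centers $g_1,\dots,g_N$ lie in $S(0,\delta/4)$ and, by (1.6), that $G\le\tau$ outside $S(0,\delta/2)$. Fix $0<s'\le\delta/4$ such that $G>\beta-\epsilon/2$ on $S(0,s')$.

By (2.8) we can choose $F$ as in the statement, with $F(0)>\epsilon$, such that the average of $\sum_jF(g_j+z)$ over $z\in S(0,s')$ is less than $\tau$. Take one $z$ in this ball for which the sum is less than $\tau$. The potential $F(y)+G(y-z)$ is at most $1+\tau$ at each of its centers. Its value at $0$ exceeds $\beta+\epsilon/2=\beta(1+\tau)$, which contradicts the definition of $\beta$. ∎

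**LEMMA 2.4.** *Let $K$ be tame or satisfy (2.4). Assume (2.1), (2.2) and $h\to0$. For every probability measure $\mu$ and $f\in L^1(\mu)$,*

$$\Delta_nf(x):=\frac1{K_h\mu(x)}\int K((y-x)/h)\,|f(y)-f(x)|\,\mu(dy)\to0\quad\text{for almost all }x(\mu).$$

PROOF OF LEMMA 2.4. We first show that, for almost all $x$ and every $\delta\in(0,1)$,

$$\int_{\|y-x\|>\delta}K((y-x)/h)\,\mu(dy)=o(K_h\mu(x)).\tag{2.9}$$

Under (2.4) the left side is $o(h^dV(1/h))$, and (2.6) applies.

For tame $K$, fix $z$ and $\delta$, and let $\nu$ be the restriction of $\mu$ to the complement of $S(z,2\delta)$. Take $R>2\delta$, and let $\gamma$ be the function of Lemma 2.3 for the radii $\delta$ and $R+\delta$. By translation, a normalized potential with centers in $S(z,\delta)$ and widths at most $\eta$ is bounded by $\gamma(\eta)$ on $S(z,R)\setminus S(z,2\delta)$. Lemma 2.1 with $\mathcal H=\{h_n:h_n\le\eta\}$ thus gives

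$$\mu\{x\in S(z,\delta):\limsup_nK_h\nu(x)/K_h\mu(x)>t\}\le\{\gamma(\eta)+\beta\mu(S(z,R)^c)\}/t.$$

Let $\eta\to0$ and then $R\to\infty$. We find that $K_h\nu/K_h\mu\to0$ almost everywhere on $S(z,\delta)$. For $x$ in that ball, $S(z,2\delta)\subset S(x,3\delta)$. Letting $z$ and $\delta$ range over rational values proves (2.9).

By (2.9), $\Delta_ng\to0$ almost everywhere for bounded continuous $g$. For general $f$, put $d\nu=|f-g|\,d\mu$. Then

$$\Delta_nf\le\Delta_ng+K_h\nu/K_h\mu+|f-g|.$$

From (2.5) and Markov's inequality, $\mu\{\limsup_n\Delta_nf>2t\}\le(\beta+1)t^{-1}\int|f-g|\,d\mu$. The right side can be made arbitrarily small by the choice of $g$. ∎

For fixed $x$, put

$$U_i=K((X_i-x)/h),\qquad u_n=EU_1=K_h\mu(x),\qquad v_n=\frac{EU_1^2}{nu_n^2}\le\frac1{nu_n}.$$

**LEMMA 2.5.** *Under (2.3) and the assumptions of Lemma 2.4, $v_n\to0$ for almost all $x(\mu)$.*

PROOF OF LEMMA 2.5. For integrable $K$, (2.6) gives $nu_n\to\infty$. Suppose then that $V(t)\to\infty$. The Borel set $Z=\{M\mu=\infty\}$ has Lebesgue measure zero.

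Let $x\notin Z$ satisfy (2.6). Given $\epsilon>0$, choose $R$ so that $K\le\epsilon$ outside $S(0,R)$. Then $EU_1^2\le\epsilon u_n+(Rh)^dM\mu(x)$, and $h^d/u_n\to0$ by (2.6). Hence $EU_1^2/u_n\to0$. Since $\liminf nu_n>0$, we obtain $v_n\to0$.

On $Z$, apply Lemma 2.4 to $f=I_Z$ and the probability measure proportional to $\mu+\lambda_k$. It gives $K_h\lambda_k(x)/K_h\mu(x)\to0$ for $\mu$-almost all $x\in Z$. As $k$ is arbitrary, $u_n/(h^dV(1/h))\to\infty$ almost everywhere on $Z$. So $nu_n\to\infty$ there. ∎

PROOF OF THEOREM 2.1 (SUFFICIENCY). For positive integers $t$, let $g_t(x)=E(|Y|I_{(|Y|>t)}\mid X=x)$. Then $g_t\downarrow0$ almost everywhere. Split the centered sum $\sum(U_iY_i-EU_iY_i)$ by truncating $Y_i$ at $|Y_i|\le t$. Bound the truncated part by its standard deviation and the remainder by the triangle inequality. This gives

$$E\Big|\frac1{nu_n}\sum_iU_iY_i-m(x)\Big|\le\Delta_nm(x)+t\sqrt{v_n}+2\{g_t(x)+\Delta_ng_t(x)\}.$$

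Let $n\to\infty$ and then $t\to\infty$. By Lemmas 2.4 and 2.5, the left side tends to zero for almost all $x$. Also $\sum U_i/(nu_n)$ has mean one and variance at most $v_n$. Taking the quotient proves (1.4). ∎

PROOF OF THEOREM 2.2. It is enough to show that, for every nonnegative $\phi\in L^1(\mu)$,

$$\sup_nE\sum_iW_{ni}(x)\phi(X_i)<\infty\quad\text{for almost all }x(\mu).\tag{2.10}$$

Indeed, if $E|Y|^p<\infty$, de la Vallée Poussin's theorem provides a convex nondecreasing $\Psi$ with $\Psi(0)=0$, $\Psi(t)/t\to\infty$ and $E\Psi(|Y|^p)<\infty$. Take $\phi(x)=E\{\Psi(|Y|^p)\mid X=x\}$. Jensen's inequality and (2.10) give $\sup_nE\Psi(|m_n(x)|^p)<\infty$. Thus $|m_n(x)|^p$ is uniformly integrable, and (1.2) follows from (1.4).

Put $d\nu=\phi\,d\mu$ and $T=\sum_{i<n}U_i$. The expectation in (2.10) equals $nE\{\phi(X_n)U_n/(U_n+T)\}$, which is finite for each $n$. Chernoff's bound for $[0,1]$-valued summands gives $P(T<ET/2)\le e^{-ET/8}$. For $n\ge2$ the expectation is therefore at most

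$$4K_h\nu(x)/u_n+n\,\nu\{y:K((y-x)/h)>0\}\,e^{-nu_n/16}.\tag{2.11}$$

By (2.5), the first term is bounded in $n$ for almost all $x$. In case (c) the second term tends to zero by (2.6).

In case (a), let $K$ vanish outside $S(0,R)$. The measure $d\sigma=(M\nu)^{1/2}d\lambda_k$ is finite by the Hardy–Littlewood inequality. On $S(x,rh)$ we have $M\nu\ge\nu(S(x,Rh))/((R+r)h)^d$. Hence, if $\|x\|\le k-1$ and $rh\le1$,

$$K_h\sigma(x)\ge c'\{h^d\nu(S(x,Rh))\}^{1/2}$$

for a constant $c'>0$. Applying (2.5) to $\sigma$, we get $\nu(S(x,Rh))\le C(x)u_n^2/h^d$ for large $n$, with $C(x)<\infty$ almost everywhere. The second term of (2.11) is then at most $C(x)(nu_n)^2e^{-nu_n/16}/(nh^d)$, which tends to zero.

In case (b), let $\phi^*(x)=\sup_{s>0}\nu(S(x,s))/\mu(S(x,s))$. This is finite almost everywhere by Besicovitch's maximal inequality. (For an arbitrary norm, apply Lemma 2.1 and Corollary 4.1(i) to the indicator of the unit ball, with rational widths.) For $t\ge0$, set $\psi_t(s)=s/(s+t)$. Then

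$$\psi_t(c_1H(\|u\|))\le\psi_t(K(u))\le(c_2/c_1)\psi_t(c_1H(\|u\|)).$$

The nonempty upper level sets of $y\mapsto\psi_t(c_1H(\|y-x\|/h))$ are open or closed balls about $x$, or all of $R^d$. Integration over the levels gives

$$E\{\phi(X_n)\psi_t(U_n)\}\le(c_2/c_1)\phi^*(x)E\psi_t(U_n).$$

Since $T$ is independent of $X_n$, we may put $t=T$ and average. As $nEW_{nn}(x)\le1$, the expectation in (2.10) is at most $(c_2/c_1)\phi^*(x)$. ∎

REMARK 2.3. Outside cases (a)–(c) we do not characterize (1.2). It can then be strictly stronger than (1.4). Let $d=1$, $R_0=0$, $R_k=\exp(k^3)$ for $k\ge1$, and

$$K(u)=\sum_{k\ge0}e^{-R_k}(1-|u-R_k|)^+,\qquad h_n=n^{-1}\sqrt{\log(n+2)}.$$

Then (1.4) holds, by Theorem 2.1 and Corollary 4.1(iv). Take $X$ uniform on $[-1,1]$ and $Y=|X|^{-1/2}$, and fix $x\in(-1,0)$. For large $k$, let $n$ be the last index with $x+h_n(R_k-1)\ge0$, so that $\log n\sim k^3$.

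Since $h_n/h_{n+1}\le1+1/n$, the $k$th bump of $K((\cdot-x)/h)$ lies in $[0,3h]$. Later bumps miss $[-1,1]$. With probability at least $nh(1-(k+1)h)^{n-1}=n^{-o(1)}$, the $k$th bump contains one observation and the earlier bumps contain none. On this event $m_n(x)\ge(3h)^{-1/2}$. Hence $\limsup_nEm_n(x)=\infty$.

## 3. Necessity of the conditions

**THEOREM 3.1.** *Let $K$ be tame with $\beta(K)=\infty$, and let $h_n\to0$ and $h_{n+1}/h_n\to1$. There is a distribution with bounded $X$ and $Y=m(X)\in\{0,1\}$ such that, for almost all $x(\mu)$, $|m_n(x)-m(x)|\to1$ in probability along a subsequence depending on $x$.*

The building block is obtained by applying Lemma 1.1 to the transposed matrix.

**LEMMA 3.1.** *Let $K$ be tame with $\beta(K)=\infty$, and let $B>0$. There exist $\rho>0$, finitely many distinct nonzero points $x_j$, widths $b_j$ and positive probabilities $\pi_j$ summing to one such that, for every $j$,*

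$$q_j:=K^-(-x_j/b_j)>0,\qquad\sum_i\pi_iK^+((x_i-x_j)/b_j)\le q_j/B.\tag{3.1}$$

PROOF OF LEMMA 3.1. Start from (2.7). Apply Lemma 1.1 with $A_{ji}=K^+((x_i-x_j)/b_j)$ and $q_j=K^-(-x_j/b_j)$. The resulting $w$ satisfies

$$B<\sum_ja_jq_j\le\sum_iw_i\sum_ja_jA_{ji}\le\sum_iw_i.$$

Keep only the indices with $w_j>0$. For these, $q_j=\sum_iA_{ji}w_i>0$. Now take $\pi_j=w_j/\sum_iw_i$. ∎

PROOF OF THEOREM 3.1. Put $\epsilon_1=1/2$. Given $\epsilon_k$, apply Lemma 3.1 with $B=k/\epsilon_k$, and denote the result by $\rho_k$ and $x_{kj},b_{kj},\pi_{kj},q_{kj}$, $j\ge1$. Set $x_{k0}=0$ and

$$\epsilon_{k+1}=\min(\epsilon_k/2,\ \min_jq_{kj}/k).$$

Let $J_1,J_2,\dots$ be independent, with $P(J_k=0)=\epsilon_k$ and $P(J_k=j)=(1-\epsilon_k)\pi_{kj}$ for $j\ge1$. Write $D_k$ and $g_k$ for the largest and smallest distances between distinct points of $\{x_{kj}:j\ge0\}$. Let $p_k$ be the smallest probability of a possible value of $(J_1,\dots,J_{k-1})$, with $p_1=1$. Put $\kappa_k=p_k\epsilon_k\min_jq_{kj}$.

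For a small scale $s_k>0$, let $n(k,j)$ be the last $n$ with $h_n\ge s_kb_{kj}$. As $s_k\to0$, we have $n(k,j)\to\infty$ and $h_{n(k,j)}/s_k\to b_{kj}$. Choose $s_1,s_2,\dots$ successively so small that, for all $k,j\ge1$ and $n=n(k,j)$,

$$\begin{aligned}
&\text{(i)}\quad n\kappa_k\ge k\quad\text{and}\quad D_k|s_k/h_n-1/b_{kj}|\le\rho_k/2,\\
&\text{(ii)}\quad K(u)\le\kappa_k/k\quad\text{whenever }\|u\|\ge s_lg_l/(2h_n)\text{ for some }l<k,\\
&\text{(iii)}\quad\textstyle\sum_{l>k}s_lD_l\le\frac12s_k\min(g_k,\ \rho_k\min_ib_{ki}).
\end{aligned}\tag{3.2}$$

Here (ii) is possible by (1.6), and (iii) holds if each scale is small enough compared with its predecessors.

Define $X=\sum_ks_kx_{kJ_k}$, which is bounded. Almost surely only finitely many $J_k$ vanish. Let $Y$ be their number modulo 2. By (iii), index sequences that first differ at place $l$ give points at least $s_lg_l/2$ apart. Hence $X$ determines the indices measurably, and $Y=m(X)$.

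Fix a point $x$ whose indices $j_l$ are eventually nonzero, and take $k$ beyond the last zero. Put $j=j_k$, $n=n(k,j)$, $q=q_{kj}$ and $U=K((X-x)/h_n)$. Consider the events

$$Q=\{J_l=j_l\text{ for all }l<k\},\qquad G=Q\cap\{J_k=0\}\cap\{J_l\ne0\text{ for all }l>k\},$$

and write $\alpha=P(Q)\epsilon_kq\ge\kappa_k$. On $G$ we have $Y=1-m(x)$.

On $Q\cap\{J_k=i\}$, conditions (i) and (iii) place $(X-x)/h_n$ within $\rho_k$ of $(x_{ki}-x_{kj})/b_{kj}$. Also $\sum_{l>k}\epsilon_l\le\min(1/2,2q/k)$. Together with (3.1) and (ii), these facts give

$$\begin{aligned}
E(UI_G)&\ge\alpha/2,&E(UI_{Q\cap\{J_k\ne0\}})&\le\alpha/k,\\
E(UI_{(Q\cap\{J_k=0\})\setminus G})&\le2\alpha/k,&E(UI_{Q^c})&\le\alpha/k.
\end{aligned}$$

Thus $E(UI_{G^c})\le(8/k)E(UI_G)$ and $nE(UI_G)\ge k/2$.

Divide the kernel values $U_i$ of the sample by $nE(UI_G)$, and let $k\to\infty$. By Chebyshev's inequality, their sum over the observations for which $G$ occurs tends to one in probability. By Markov's inequality, their sum over the other observations tends to zero in probability. The total weight given to the response $1-m(x)$ therefore tends to one in probability. ∎

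PROOF OF THEOREM 2.1 (NECESSITY). Assume (1.4) for all bounded $X$ and binary $Y$. We prove (2.3), (2.2) and (2.1) in turn.

If $h\ge\delta>0$ along a subsequence, let $X$ be uniform on $\{0,z\}$ with $0<\|z\|\le r\delta$, and let $Y=I_{(X=z)}$. Along that subsequence $m_n(0)\ge cn^{-1}\sum Y_i\to c/2$, whereas $m(0)=0$. Hence $h\to0$.

For the rest of (2.3), let $Y$ be a fair coin independent of $X$. Suppose that at a point $x$, along some subsequence,

$$n\mu(S(x,rh))\ge a>0,\qquad nK_h\mu(x)\le L<\infty.\tag{3.3}$$

Put $\delta=1-e^{-a}$. With probability at least $\delta/2$, some $U_i$ is at least $c$ and $\sum U_i\le2L/\delta$. On this event the conditional variance of $m_n(x)$ given the $X_i$, namely $\frac14\sum W_{ni}^2(x)$, is at least $(c\delta/(4L))^2$. As $m_n(x)$ is bounded, it cannot converge to $1/2$ in probability. It therefore suffices to produce (3.3) almost everywhere whenever (2.3) fails.

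If $K$ is integrable and $nh^d$ has a limit point in $(0,\infty)$, the uniform distribution on a ball does this. The only other possibility is $\liminf nh^dV(1/h)=0$, for which we use a random measure.

Set $\rho_1=1/4$ and $n_0=N_0=1$. Choose inductively $n_k>n_{k-1}$ such that

$$n_kh_{n_k}^dV(1/h_{n_k})\le\lambda(S(0,\rho_k)),$$

and put

$$M_k=\lfloor n_k/N_{k-1}\rfloor,\qquad N_k=M_kN_{k-1},\qquad\rho_{k+1}=\min(\rho_k/2,\ rh_{n_k}/4).$$

Then $n_k/2\le N_k\le n_k$. Let $\xi_{kj}$, $1\le j\le M_k$, be uniform on $S(0,\rho_k)$, and let $J_k,J_k'$ be uniform on $\{1,\dots,M_k\}$, all these variables being independent. Define $X=\sum_k\xi_{kJ_k}$ and $X'=\sum_k\xi_{kJ'_k}$. Given the array $\xi$, they are independent with a common law $\mu_\xi$ on $S(0,1/2)$.

With probability $1/N_k$ the first $k$ indices agree, and then $\|X'-X\|\le4\rho_{k+1}\le rh_{n_k}$. This shows that $n_k\mu_\xi(S(X,rh_{n_k}))\ge1$ for all $k$.

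Conditionally on index sequences that differ in one of the first $k$ places, $X'-X$ lies in $S(0,1)$ and has a density bounded by $1/\lambda(S(0,\rho_k))$. Consequently

$$E\{K_{h_{n_k}}\mu_\xi(X)\}=EK((X'-X)/h_{n_k})\le1/N_k+1/n_k\le3/n_k.$$

By Fatou's lemma and Fubini's theorem, there is a value of $\xi$ for which $\liminf_kn_kK_{h_{n_k}}\mu_\xi(x)<\infty$ for almost all $x(\mu_\xi)$. This gives (3.3) and completes the proof of (2.3).

Next let $X$ be uniform on $S(0,9)$, with density $\kappa$, and let $Y=I_{(\|X\|\le1)}$. For $\|x\|\le1$,

$$u_n\ge\kappa h^dV(8/h),\qquad E(U_1Y_1)\le\kappa h^dV(2/h).$$

Thus (2.6) holds at $x$, and $M\mu(x)<\infty$. These two facts and (2.3) give $v_n\to0$, exactly as in Lemma 2.5. By Chebyshev's inequality, $m_n(x)-E(U_1Y_1)/u_n\to0$ in probability. Since $m(x)=1$, consistency forces $V(2/h_n)/V(8/h_n)\to1$.

For large $t$, the last $n$ with $2/h_n\le t$ satisfies $t\le4/h_n$, and this $n$ tends to infinity with $t$. Then $1\le V(2t)/V(t)\le V(8/h_n)/V(2/h_n)$, which proves (2.2). Finally, (2.1) follows from Theorem 3.1. ∎

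REMARK 3.1. Tameness was used only for (2.1). The necessity of (2.3) required neither tameness nor $h_{n+1}/h_n\to1$.

## 4. Particular kernels

Condition (2.1) can often be checked by the cone argument of Ugaheri (1950). We allow an error of Dini type, as Zo (1976) did for approximate identities with Lebesgue measure. Call a nondecreasing $\omega:[0,1]\to[0,\infty)$ a *Dini function* if $\int_0^1\omega(s)s^{-1}ds<\infty$.

**THEOREM 4.1.** *Let $\omega$ be a Dini function. Let $\Phi\ge0$ be positively homogeneous of degree $-d$ and integrable on $\{1\le\|z\|\le2\}$. Suppose that, for some $C<\infty$ and $\theta\in(0,1]$,*

$$K(u)\le CK(u-sv)+\omega(s)\int_{S(u,r/2)}\Phi\,d\lambda\tag{4.1}$$

*whenever $\|u\|=\|v\|>r$, $\|u-v\|\le\theta\|u\|$ and $0<s\le1$. Then $\beta(K)<\infty$.*

PROOF OF THEOREM 4.1. Let $F$ be a normalized potential. By translation it suffices to bound $F(0)$ when $0$ is not a center. Partition the unit sphere into $L$ sets of diameter at most $\theta$, and group the centers according to $x_j/\|x_j\|$. Within one group, let $x_*$ be a center of least norm, and put

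$$y_j=-x_j/b_j,\qquad s_j=\|x_*\|/\|x_j\|,\qquad z_j=-x_*/(s_jb_j).$$

Then $\|z_j\|=\|y_j\|$, $\|y_j-z_j\|\le\theta\|y_j\|$ and $y_j-s_jz_j=(x_*-x_j)/b_j$. Moreover,

$$\|y_j-s_jz_j\|\le(1-s_j)\|y_j\|+s_j\|y_j-z_j\|\le\|y_j\|.\tag{4.2}$$

The function $F_0=\sum_ja_jI_{S(x_j,rb_j)}$ is at most $F/c$. By (4.2), each group contributes at most $F_0(x_*)\le1/c$ to $F_0(0)$. The same argument applies with any other point as origin, so $F_0\le L/c$ everywhere.

If $\|y_j\|\le r$, then (4.2) gives $K(y_j)\le K(y_j-s_jz_j)/c$. For the other indices use (4.1) and the homogeneity of $\Phi$. The group then contributes to $F(0)$ at most

$$\max(C,1/c)F(x_*)+\sum_{j:\|y_j\|>r}a_j\omega(s_j)\int_{S(x_j,rb_j/2)}\Phi(-z)\,dz.$$

In the last sum, consider the terms with $2^l\|x_*\|\le\|x_j\|<2^{l+1}\|x_*\|$, where $l\ge0$. They have $s_j\le2^{-l}$, and their balls lie in the shell $2^{l-1}\|x_*\|\le\|z\|\le2^{l+2}\|x_*\|$. Since $F_0\le L/c$, these terms total at most

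$$(3L/c)\,\omega(2^{-l})\int_{1\le\|z\|\le2}\Phi\,d\lambda.$$

This is summable over $l$, and the resulting bound does not depend on $F$. ∎

**COROLLARY 4.1.** *Each of the following conditions implies $\beta(K)<\infty$:*

(i) *$K$ satisfies (1.5);*

(ii) *$K$ has bounded support and is a finite product of quasi-concave functions with values in $[0,1]$;*

(iii) *$K$ has bounded support and its modulus of continuity is a Dini function;*

(iv) *$K$ is uniformly Hölder continuous and $K(u)\le C\prod_{i=1}^d(1+|u_i|)^{-1-\epsilon}$ for some $C,\epsilon>0$.*

PROOF OF COROLLARY 4.1. In case (i), the calculation (4.2) gives (4.1) with $\omega=0$.

In cases (ii) and (iii), let $K$ vanish outside $S(0,R)$, so that only $r<\|u\|\le R$ matters. For (ii), take $\theta=r/R$. Each factor $f$ is at least $c$ on $S(0,r)$, and $u-sv=(1-s)u+s(u-v)$. Hence $f(u-sv)\ge\min(f(u),c)\ge cf(u)$, and again we may take $\omega=0$. For (iii), take $\Phi(z)=\|z\|^{-d}$, and let $\omega(s)$ be a large multiple of the modulus of continuity at $Rs$.

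In case (iv), assume $\epsilon\le1$. Put $\Pi(u)=\prod_i(1+|u_i|)$ and $\sigma=\epsilon/(2d)$, and let $\alpha$ be the Hölder exponent. Bounding a minimum by a weighted geometric mean, we get, for small $\tau>0$,

$$K(u)-K(u-sv)\le C'\min\{(s\|u\|)^\alpha,\ \Pi(u)^{-1-\epsilon}\}\le C''s^{\alpha\tau}\Pi(u)^{-1-d\sigma}.$$

Now

$$\Pi(z)^{-1-d\sigma}\le\Phi(z):=(\max_i|z_i|)^{-d\sigma}\prod_i|z_i|^{\sigma-1},$$

and this $\Phi$ is admissible in Theorem 4.1. Since $\Pi(z)/\Pi(u)$ is uniformly bounded for $z\in S(u,r/2)$, inequality (4.1) follows. ∎

REMARK 4.1. Case (ii) includes the product Epanechnikov kernel. It also includes convex windows, for which differentiation goes back to Morse (1947). Case (iv) includes products of Cauchy or Fejér kernels. These violate (2.4) when $d\ge2$, and are reached through Lemma 2.3.

REMARK 4.2. The following tame kernels have $\beta=\infty$, so Theorem 3.1 applies to them. In each potential below all $a_j$ equal one, and $e$ denotes a unit vector.

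(a) *Every tame radial window other than a ball.* Let $K(u)=I_{(\|u\|\in T)}$, where $T\subset[0,\infty)$ is compact and is not an interval. Then $T$ misses some interval $(a,b)$ with $0<a<b$ and $b\in T$. Take $b_j=s^j$ and $x_j=s^jbe$ for $1\le j\le N$. For small $s$ we have $F(x_i)=1$ for all $i$, while $F(0)=N$.

(b) *Continuous radial kernels of compact support.* Let $\omega:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$, and suppose that it is not a Dini function. Put

$$K(u)=\omega\big(\operatorname{dist}(\|u\|,[3/4,1]\cup[3,\infty))\big).$$

Its modulus of continuity is at most $\omega$. With $b_j=4^j$ and $x_j=4^je$ for $1\le j\le N$, we have $F(x_i)=K(0)$, while $F(-e)=\sum_{j\le N}\omega(4^{-j})\to\infty$. So the modulus in Corollary 4.1(iii) cannot be weakened.

(c) *A log-concave kernel in the plane.* Put $K(u)=e^{-1-u_2}I_{(u_2\ge u_1^2-1)}$ and $p_l=(3^l,9^l-1)$. Substitution shows that $K(p_l-sp_{l'})=0$ for $l'>l\ge1$ and $s>0$. Let $w_1,\dots,w_N$ list $\lceil1/K(p_l)\rceil$ copies of $p_l$, for $l=1,\dots,L$ in that order. Take $b_j=s^j$ and $x_j=-s^jw_j$. Then $F(0)\ge L$ and $F(x_i)=\sum_jK(w_j-s^{i-j}w_i)$. As $s\to0$, the terms with $j>i$ tend to zero. Those with $j<i$ vanish unless $w_j=w_i$, and their sum has limit at most one. Hence $\max_iF(x_i)\le3$ for small $s$.

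The kernels in (a) and (b) satisfy the conditions of Devroye and Wagner (1980). With $h=n^{-1/(2d)}$, for instance, they give $E|m_n(X)-m(X)|\to0$ for every distribution with $E|Y|<\infty$. Yet for some distribution they are inconsistent at almost every point.

## 5. Strong consistency and discrimination

**THEOREM 5.1.** *Let $K$ be tame or satisfy (2.4). Assume (2.1), (2.2), $h\to0$ and $nh^dV(1/h)/\log n\to\infty$. If $Y$ is bounded, then $m_n(x)\to m(x)$ almost surely for almost all $x(\mu)$, and $\int|m_n-m|\,d\mu\to0$ almost surely.*

PROOF OF THEOREM 5.1. Since $0\le U_i\le1$ and $EU_i^2\le u_n$, Bernstein's inequality gives

$$P\Big\{\Big|\sum_i(U_iY_i-EU_iY_i)\Big|>\epsilon nu_n\Big\}\le2e^{-\kappa nu_n},$$

where $\kappa>0$ depends only on $\epsilon$ and the bound on $Y$. The same holds with $Y_i$ replaced by one. By (2.6), these bounds are summable for almost all $x$. Lemma 2.4 gives $E(U_1Y_1)/u_n\to m(x)$, so the first assertion follows from the Borel–Cantelli lemma. The second follows by Fubini's theorem and dominated convergence. ∎

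REMARK 5.1. When $Y$ takes finitely many values, the kernel rule selects at $x$ a label $l$ that maximizes $\sum_iW_{ni}(x)I_{(Y_i=l)}$. Let $K$ be tame and integrable, and let $h=n^{-a}$ with $0<a<1/d$. If $\beta(K)<\infty$, apply Theorem 5.1 to the indicators of the labels. For every distribution and almost all $x$, the rule then almost surely makes a Bayes decision at $x$ for all large $n$. If $\beta(K)=\infty$, Theorem 3.1 supplies a problem with Bayes error zero in which, for almost all $x$, the rule almost surely errs at $x$ infinitely often.
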